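\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hA}{\hat{A}}
\newcommand{\ux}{\underline{x}}
\newcommand{\ox}{\overline{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf Adaptive Interval Predictive Control under Small Noise:\\ a Dimension-Free Feasibility Margin with Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
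We study constrained stabilization of a continuous-time linear system whose state matrix is unknown and whose state is measured with noise. The constraints are convex, bounds on the matrices and on the stabilizability of the true plant are given, and the horizon and the number of inputs are fixed. First, the input-to-state response is estimated on a short time interval, without persistence of excitation. Second, an interval predictor and a terminal feedback are built from the estimate. Third, they are combined in a convex predictive controller. For perturbations of sufficiently small size $\delta$, it ensures recursive feasibility, constraint satisfaction and exponential input-to-state stability in the terminal mode, with a bound on the excess cost, whenever the problem with a \emph{known} state matrix is feasible with margin
\[
\exp\Big(-(1-o(1))\sqrt{\ln(1/\delta)\,\ln\ln(1/\delta)}\Big).
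\]
This margin is independent of the number of states and of unknown parameters. An example shows that no causal controller can improve the constant $1$ in the exponent.
\end{abstract}

\section{Introduction}

A controller that operates an uncertain system under hard constraints has to act before it has learned the model. Adaptive Model Predictive Control (MPC) usually handles this by planning for all models that have not yet been ruled out \cite{Lorenzen,Lu}. Interval predictors \cite{Leurent19,Souza} are a convenient tool for that purpose, since two trajectories enclose all possible ones.

Our starting point is the scheme of Leurent, Efimov and Maillard \cite{LEM}. Their Theorem 2 states recursive feasibility, finite-time arrival in a terminal set, constraint satisfaction, and practical input-to-state stability (ISS) in that set with respect to the disturbance bounds. It requires persistence of excitation, a measured state derivative, a Metzler nominal matrix, monotone disturbance bounds, and one set of gains that stabilizes the predictor for the entire prior parameter set. Its proof also supposes that the optimization problem is feasible at the initial time, that is, for all prior models at once.

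Some of these requirements have been relaxed in discrete time. Excitation is not needed for safety in \cite{Lorenzen,Lu}, the known-model performance is recovered asymptotically in \cite{Tranos}, and a common quadratically stabilizing gain is avoided in \cite{Dey}. These schemes still start from a robustly feasible problem, so their guaranteed domain shrinks as the prior set grows. Without constraints, a stabilizable plant can be stabilized without being fully identified \cite{Gramlich,Shakouri}, and the dependence of the transient on the dimension is studied in \cite{Chen,Hu}. Learning from short input perturbations is used in \cite{Miller,Ornik}. On the negative side, \cite{Saligrama} shows that safety may force a decision before the information needed for it is available.

In this work we ask how much of the feasible region of the known-parameter MPC must be given up because the parameters are unknown. For perturbations of size $\delta\to0$, the answer is a margin of width $\cE(\delta)^{1+o(1)}$ in the constraints, where
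\begin{equation}\label{eq:E}
\cE(\delta)=\exp\Big(-\sqrt{\ln(1/\delta)\,\ln\ln(1/\delta)}\Big).
\end{equation}
For each $a<1$ we design an interval MPC that has the three properties of \cite[Theorem 2]{LEM} as soon as the true plant alone is stabilizable and feasible with a margin of order $\cE(\delta)^a$. None of the hypotheses of \cite{LEM} listed above is used. The ISS estimate is exponential, has no offset and involves the actual perturbations, and the cost is close to the known-parameter optimum. For $a>1$ no causal controller has such a guarantee. To our knowledge, neither a margin independent of the state dimension nor a matching lower bound was available before.

The result has restrictions of its own. The constraint sets are convex, and the constants depend on the horizon, on the number of inputs and on given norm and stabilizability bounds. The perturbations must lie below a threshold, which we do not evaluate numerically. For large perturbations the scheme of \cite{LEM} may thus apply where ours promises nothing.

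The paper is organized as follows. Section \ref{sec:problem} fixes the setting. The estimator is analyzed in Section \ref{sec:estimation}. Section \ref{sec:prediction} presents the predictor and the terminal feedback. The MPC algorithm and the main theorem are given in Section \ref{sec:control}, and the example of Section \ref{sec:example} proves that the exponent is optimal.

\section*{Notation}

The symbol $|\cdot|$ stands for the maximum norm of a vector and $\|\cdot\|$ for the induced matrix norm. The unit vectors are $e_j$, and $\mathbf 1$ is the vector of ones. Vector inequalities and intervals $[\ux,\ox]$ are taken componentwise. A matrix is Metzler if its off-diagonal entries are nonnegative.

\section{Problem Statement}\label{sec:problem}

The plant and the measurement are
\begin{equation}\label{eq:plant}
\dot x(t)=A(\theta)x(t)+Bu(t)+D\omega(t),\qquad y(t)=x(t)+\nu(t),\qquad t\ge0,
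\end{equation}
with $x(t)\in\Real^p$, $u(t)\in\Real^q$ and measurable perturbations $\omega,\nu$. The matrix $B$ is known and the constant parameter $\theta$ is not. We write $A=A(\theta)$ and $x_0=y(0)$. No structure is imposed on $A(\cdot)$, so all $p^2$ entries may be unknown.

The design uses the numbers $q$, $L\ge1$, $M\ge1$, $\lambda>0$, $r\in(0,1]$, a horizon $T>0$, a sampling period $\tau>0$ and an exponent $a\in(0,1)$. We call them the \emph{structural constants}.

\begin{assumption}\label{as:size}
$\|A\|\le L$ and $\|B\|\le L$. The constraint sets $\X$ and $\U$ are closed and convex, with
$[-r,r]^p\subset\X\subset[-L,L]^p$, $[-r,r]^q\subset\U\subset[-L,L]^q$ and $x_0\in\X$.
\end{assumption}

\begin{assumption}\label{as:noise}
For known $0<\delta\le\sigma$, the quantities $|D\omega(t)|$ and $|\nu(t)|$ are at most $\sigma$ for all $t\ge0$, and at most $\delta$ for $0\le t\le\cE(\delta)^{a/2}$.
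\end{assumption}

If a single bound is available, one takes $\sigma=\delta$.

\begin{assumption}\label{as:stab}
There is an unknown gain $K$ with $\|K\|\le L$ and $\|e^{(A+BK)t}\|\le Me^{-\lambda t}$ for $t\ge0$.
\end{assumption}

This hypothesis concerns the true plant only. For instance, it holds for $\dot x_1=\theta x_2$, $\dot x_2=u$ with $\theta=\pm1$, although no linear gain stabilizes both plants.

Throughout, $C$ denotes a positive number that depends only on the structural constants and may change between occurrences. The phrase \emph{for small $\delta$} means for $\delta\le\delta_0$, where $\delta_0>0$ depends only on the same constants. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\delta\to0$ and are uniform in the same sense. In particular, none of them depends on $p$.

\subsection{Problem}

We look for a causal control that brings the state to a neighborhood of the origin by time $T$, stabilizes it there, and respects
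\begin{equation}\label{eq:constraints}
x(t)\in\X,\quad u(t)\in\U\qquad\forall t\ge0 .
\end{equation}
The transient is evaluated by
\begin{equation}\label{eq:cost}
\mathcal J(x,u)=x^\top(T)W_1x(T)+\int_0^T\big(x^\top W_2x+u^\top W_3u\big)\,dt .
\end{equation}
The weights are positive semidefinite. They are normalized so that the absolute values of the entries of each $W_i$ sum to at most $L$.

\section{Model Estimation}\label{sec:estimation}

Let $\cU$ be the set of measurable functions $u:[0,T]\to\U$. For a matrix $\hA$ and $u\in\cU$, let $x^u_{\hA}$ solve $\dot x=\hA x+Bu$ with $x(0)=x_0$, and put $x^u=x^u_A$. If $\|\hA\|\le L$, this trajectory and its derivative are bounded by $C$. When $u$ is applied to \eqref{eq:plant},
\begin{equation}\label{eq:nominal}
|x(t)-x^u(t)|\le c_0\sigma\quad\text{on }[0,T],\qquad c_0=(1+T)e^{LT}.
\end{equation}

Data are collected in stages of geometrically growing length. Writing $\cE=\cE(\delta)$, set
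\[
b=\frac{1+a}2,\qquad N=\Big\lfloor\frac{b\ln(1/\cE)}{\ln4}\Big\rfloor,\qquad\mu=4^{-N},\qquad t_{-1}=0,\qquad t_k=2^k\mu T\quad(0\le k\le N).
\]
Then $\mu<4\cE^b$. Hence, for small $\delta$, we have $t_N=T\sqrt\mu\le\cE^{a/2}$, and \eqref{eq:nominal} holds on $[0,t_N]$ with $\delta$ in place of $\sigma$. Since $\ln\ln(1/\delta)=(2+o(1))\ln N$, we also have
\begin{equation}\label{eq:asym}
\ln\frac1\delta=(1+o(1))\frac{(N\ln4)^2}{2b^2\ln N},\qquad (N+1)\mu=o(\cE^a).
\end{equation}

Stage $k$ is the interval $[t_{k-1},t_k)$. It is cut into consecutive intervals $I_0,\dots,I_q$ of equal length, on which we apply
\begin{equation}\label{eq:probe}
u(t)=(1-\mu)v_k+\mu r\sum_{i=1}^je_i,\qquad t\in I_j .
\end{equation}
The vectors $v_k\in\U$ are selected in Section \ref{sec:control}, and here they are arbitrary. By convexity $u(t)\in\U$. At time $t_k$ we take any matrix $\hA_k$ in the set
\begin{equation}\label{eq:set}
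\cA_k=\Big\{\hA:\ \|\hA\|\le L,\ \ \Big|y(t)-y(0)-\int_0^t(\hA y+Bu)\,ds\Big|\le(2+T+LT)\delta\ \ \forall t\le t_k\Big\}.
\end{equation}
This is a set-membership estimate \cite{Milanese} in integral form. The set is convex and contains $A$. It need not be small, because the plant may be uncontrollable. We show instead that all its elements make nearly the same predictions.

The tool is polynomial extrapolation, whose stability for analytic functions is studied in \cite{Demanet,Batenkov}. The following elementary version suffices.

\begin{lemma}\label{lem:extra}
Let $I'\subset I$ be compact intervals of lengths $0<H\le S$, and let $f:I\to\Real^p$ be smooth with $|f|\le\eta$ on $I'$. Then for $n\ge1$ and $i\in\{0,1,2\}$,
\[
\max_I|f^{(i)}|\le\eta\Big(\frac{6n}H\Big)^i\Big(\frac{17S}H\Big)^n+\Big(\frac{eS}n\Big)^n\max_I|f^{(n+i)}| .
\]
\end{lemma}

\begin{proof}
It is enough to treat a scalar $f$. Let $I'=[s,s+H]$ and $h=H/(3n)$. By the mean value theorem for finite differences, for $0\le j<n$ there is $s_j\in[s+3jh,s+(3j+2)h]$ with $|f^{(i)}(s_j)|\le\eta(2/h)^i$. These nodes satisfy $|s_j-s_l|\ge|j-l|h$. On $I$, the absolute values of their Lagrange basis polynomials therefore sum to at most
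\[
\sum_{j=0}^{n-1}\frac{(S/h)^{n-1}}{j!\,(n-1-j)!}=\Big(\frac{6S}H\Big)^{n-1}\frac{n^n}{n!}\le\Big(\frac{17S}H\Big)^n .
\]
The error of interpolating $f^{(i)}$ at these nodes is at most $S^n\max_I|f^{(n+i)}|/n!$, and $n!\ge(n/e)^n$.
\end{proof}

\begin{proposition}\label{prop:est}
Let Assumptions \ref{as:size} and \ref{as:noise} hold, and let $\bar T\ge T$ depend only on the structural constants. For small $\delta$, every $0\le k\le N$ and every $\hA\in\cA_k$, the error $\Delta=A-\hA$ satisfies
\[
|\Delta e^{At}x_0|+\|\Delta e^{At}B\|\le4^{-k},\qquad0\le t\le\bar T .
\]
\end{proposition}

\begin{proof}
Let $u$ be the applied input. Both $A$ and $\hA$ belong to $\cA_k$, $\|\Delta\|\le2L$, and $|y-x^u|\le C\delta$ on $[0,t_k]$. Hence $|\Delta\int_0^tx^u\,ds|\le C\delta$ for $t\le t_k$.

\emph{Short range.} Let $s_j$ be the left end of the interval $I_j$ of stage $k$. Let $\xi_j$ be the solution on $\Real$ of $\dot\xi=A\xi+Bu(s_j)$ that coincides with $x^u$ on $I_j$. The function
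\[
f_j(t)=\Delta\Big(\int_0^{s_j}x^u\,ds+\int_{s_j}^t\xi_j\,ds\Big)
\]
is bounded by $C\delta$ on $I_j$, and $|f_j^{(n)}|\le CL^n$ on $[0,2T]$ for all $n\ge1$. We apply Lemma \ref{lem:extra} with $I'$ the closure of $I_j$, $I=[0,2t_k]$, $n=N$ and $i=1,2$. Here $S/H\le4(q+1)$, $1/H\le C4^N$ and $S\le2T2^{-N}$. Therefore
\begin{equation}\label{eq:short}
|\Delta\xi_j|+|\Delta\dot\xi_j|\le C^N\big(\delta+2^{-N^2}\big)\le C^N\delta\qquad\text{on }[0,2t_k],
\end{equation}
where $2^{-N^2}\le\delta$ follows from \eqref{eq:asym}.

For $j\ge1$, the difference $\xi_j-\xi_{j-1}$ vanishes at $s_j$, and its derivative is $\mu re^{A(t-s_j)}Be_j$. Since $s_j\le t_k$ and $1/\mu=4^N$, \eqref{eq:short} gives $\|\Delta e^{At}B\|\le C^N\delta$ on $[0,t_k]$. At each point of $[t_k/2,t_k]$ the trajectory $x^u$ equals one of the $\xi_j$, so $|\Delta x^u|\le C^N\delta$ there. The variation of constants formula then gives $|\Delta e^{At}x_0|\le C^N\delta$ on $[t_k/2,t_k]$.

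\emph{Long range.} Let $f(t)=\Delta e^{At}v$ with $v\in\{x_0,Be_1,\dots,Be_q\}$. Lemma \ref{lem:extra} with $I'=[t_k/2,t_k]$, $I=[0,\bar T]$ and $i=0$ gives, for every $n\ge1$,
\begin{equation}\label{eq:long}
\max_{[0,\bar T]}|f|\le C^N\delta\,\big(C2^{2N-k}\big)^n+(C/n)^n .
\end{equation}
Take $\zeta=1-b$ and $n=\lceil(k+\zeta N)\ln4/\ln N\rceil$. Uniformly in $k$, we have $n\le N$ and $\ln n=(1+o(1))\ln N$. So the second term in \eqref{eq:long} is at most $4^{-k-\zeta N/2}$ for small $\delta$. Since $(k+\zeta N)(2N-k)\le(1+\zeta/2)^2N^2$, the logarithm of the first term is, by \eqref{eq:asym}, at most
\[
-\ln\frac1\delta+n(2N-k)\ln2+O(N)\le\Big((1+\zeta/2)^2-b^{-2}+o(1)\Big)\frac{(N\ln4)^2}{2\ln N}.
\]
The bracket has a negative limit, because $b(1+\zeta/2)=(1-\zeta)(1+\zeta/2)<1$. Thus both terms are $o(4^{-k})$ uniformly in $k\le N$. Summing over the $q+1$ choices of $v$ proves the claim.
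\end{proof}

We combine the proposition with the identity $e^{At}-e^{\hA t}=\int_0^te^{\hA(t-s)}\Delta e^{As}\,ds$. For \emph{every} $u\in\cU$ and $\hA\in\cA_k$ this gives
\begin{gather}
|\Delta x^u(t)|\le(1+LT)4^{-k},\qquad|x^u_{\hA}(t)-x^u(t)|\le C4^{-k},\qquad0\le t\le T,\label{eq:pred}\\
\|e^{\hA t}B-e^{At}B\|\le C4^{-k},\qquad0\le t\le\bar T.\label{eq:impulse}
\end{gather}

\section{State Prediction}\label{sec:prediction}

In this section $\hA=\hA_N$, so that \eqref{eq:pred} and \eqref{eq:impulse} hold with $4^{-k}=\mu$.

\subsection{Design of the predictor}

By \eqref{eq:nominal} and \eqref{eq:pred}, under any input in $\cU$ the plant obeys $\dot x=\hA x+Bu+w$ on $[0,T]$, where $w=\Delta x+D\omega$ and
\[
|w(t)|\le\bar w:=(1+LT)\mu+(1+2Lc_0)\sigma .
\]
The parametric uncertainty has thus become a small additive term, and a classical linear predictor can be used (see, \emph{e.g.}, \cite{Cacace}). Let $\hA_-$ have zero diagonal and off-diagonal entries $\max\{-\hA_{ij},0\}$. Then $\hA_+=\hA+\hA_-$ is Metzler, and we set
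\begin{equation}\label{eq:predictor}
\dot{\ux}=\hA_+\ux-\hA_-\ox+Bu-\bar w\mathbf 1,\qquad
\dot{\ox}=\hA_+\ox-\hA_-\ux+Bu+\bar w\mathbf 1 .
\end{equation}
Denote by $\cU(s)$ the set of inputs in $\cU$ that agree on $[0,s)$ with the input already applied.

\begin{proposition}\label{prop:predictor}
Let Assumptions \ref{as:size} and \ref{as:noise} hold with $\delta$ small. Let $s\in[t_N,T)$ and $u\in\cU(s)$. Start \eqref{eq:predictor} at time $s$ from an interval that contains $x(s)$ and satisfies $|\ox(s)-\ux(s)|\le2\sigma$. Then on $[s,T]$:
\begin{enumerate}
\item $x(t)\in[\ux(t),\ox(t)]$ for as long as $u$ is applied;
\item a smaller initial interval produces smaller intervals;
\item every point of $[\ux(t),\ox(t)]$ is within $c_1(\sigma+\mu)$ of $x^u(t)$, where $c_1\ge c_0$ depends only on the structural constants.
\end{enumerate}
\end{proposition}

\begin{proof}
The pair $(x-\ux,\ox-x)$ solves a linear system with the Metzler matrix
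$\big[\begin{smallmatrix}\hA_+&\hA_-\\\hA_-&\hA_+\end{smallmatrix}\big]$,
a nonnegative input and a nonnegative initial value. It therefore stays nonnegative. The gaps between two nested intervals solve the same system with zero input. This proves the first two claims.

Since $\|\hA_++\hA_-\|=\|\hA\|\le L$, we have $|\ox-\ux|\le2e^{LT}(\sigma+T\bar w)$. The interval contains the continuation of $x$ from time $s$ under $u$ with $\omega=0$, and this continuation satisfies \eqref{eq:nominal}. The last claim follows.
\end{proof}

\subsection{Stabilizing control}

The pair $(\hA,B)$ need not be stabilizable, so a certainty-equivalent gain may not exist. We use a sampled feedback with a generalized hold \cite{Kabamba}, and require contraction only along the impulse response, which is what the data determine. Let
\[
T_f=\lambda^{-1}\ln(2M),\qquad c_2=2L^2MT_fe^{LT_f},
\]
and let $m$ be the least positive integer with $2^{-m}(1+2mc_2)\le1/4$. From now on, $\bar T=T+(m+1)T_f$. For a measurable $\Psi:[0,T_f]\to\Real^{q\times p}$, put
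\[
F_{\hA}(\Psi)=e^{\hA T_f}+\int_0^{T_f}e^{\hA(T_f-s)}B\Psi(s)\,ds ,
\]
and define $F_A(\Psi)$ in the same way. Let $(\Psi,Z)$ solve the convex problem
\begin{equation}\label{eq:gain}
\min_{\Psi,\;Z\in\Real^{p\times p}}\ \max_{0\le t\le mT_f}\big\|(F_{\hA}(\Psi)-Z)e^{\hA t}B\big\|\quad\text{subject to}\quad\sup_s\|\Psi(s)\|\le LM,\quad\|Z\|\le\tfrac12 .
\end{equation}
Here and below, minima over nonempty feasible sets are attained, by weak-$*$ compactness and lower semicontinuity. The terminal control is
\begin{equation}\label{eq:terminal}
u(T+iT_f+s)=\Psi(s)\,y(T+iT_f),\qquad 0\le s<T_f,\quad i=0,1,\dots
\end{equation}

\begin{theorem}\label{thm:iss}
There are $c_f\ge1$ and $\lambda_f>0$, depending only on $L,M,\lambda$, with the following property. Under Assumptions \ref{as:size}--\ref{as:stab} and for small $\delta$, the system \eqref{eq:plant}, \eqref{eq:terminal} satisfies
\begin{equation}\label{eq:iss}
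\max\{|x(t)|,|u(t)|\}\le c_f\Big(e^{-\lambda_f(t-s)}|x(s)|+\sup_{[s,t]}|D\omega|+\sup_{[s,t]}|\nu|\Big)
\end{equation}
for all $s\in\{T,T+T_f,T+2T_f,\dots\}$ and $t\ge s$.
\end{theorem}

\begin{proof}
Put $\Psi_*(s)=Ke^{(A+BK)s}$ and $Z_*=e^{(A+BK)T_f}$. This pair is admissible in \eqref{eq:gain}, and $F_A(\Psi_*)=Z_*$. The expression
\[
(F_{\hA}(\Psi)-Z)e^{\hA t}B=e^{\hA(T_f+t)}B+\Big(\int_0^{T_f}e^{\hA(T_f-s)}B\Psi(s)\,ds-Z\Big)e^{\hA t}B
\]
involves $\hA$ only through its impulse response on $[0,\bar T]$. By \eqref{eq:impulse}, replacing $\hA$ by $A$ changes it by at most $C\mu$, for any admissible pair. Comparing the minimizer with $(\Psi_*,Z_*)$, we find for $F=F_A(\Psi)$ that
\begin{equation}\label{eq:FZ}
\|(F-Z)e^{At}B\|\le C\mu,\qquad0\le t\le mT_f .
\end{equation}

Let $R=F-Z_*=\int_0^{T_f}e^{At}B(\Psi-\Psi_*)(T_f-t)\,dt$. Then $\|R\|\le c_2$ and $\|F\|\le1+c_2$. For $0\le j<m$ we can write
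\[
F^jR=\int_0^{(j+1)T_f}e^{At}B\,\Gamma_j(t)\,dt,\qquad\|\Gamma_j(t)\|\le C .
\]
Indeed, this holds for $j=0$, and one takes $\Gamma_{j+1}(t)=\Psi(T_f-t)F^jR$ for $t\le T_f$ and $\Gamma_{j+1}(t)=\Gamma_j(t-T_f)$ for $t>T_f$.

Now \eqref{eq:FZ} gives $\|(F-Z)F^jR\|\le C\mu$, so $\|F^{j+1}R\|\le\frac12\|F^jR\|+C\mu$. Consequently $\|F^jR\|\le2^{-j}c_2+C\mu$ for $j<m$. The telescoping identity $F^m=Z_*^m+\sum_{j=0}^{m-1}F^jRZ_*^{m-1-j}$ yields
\[
\|F^m\|\le2^{-m}(1+2mc_2)+C\mu\le\tfrac12
\]
for small $\delta$. Therefore $\|F^i\|\le2(1+c_2)^m2^{-i/m}$ for all $i\ge0$.

The samples $x_i=x(T+iT_f)$ satisfy $x_{i+1}=Fx_i+d_i$. Here $|d_i|\le T_fe^{LT_f}(\sup|D\omega|+L^2M\sup|\nu|)$, with suprema over the $i$-th period. Within that period, $|u|\le LM(|x_i|+|\nu(T+iT_f)|)$. Summing the geometric series and applying Gr\"onwall's inequality between samples gives \eqref{eq:iss} with $\lambda_f=\ln2/(mT_f)$.
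\end{proof}

We take as terminal set
\[
\X_f=[-r_f,r_f]^p,\qquad r_f=r/(2c_f).
\]
Its radius depends only on $L,M,\lambda,r$, so it is known before any data are collected.

\section{Robust Control}\label{sec:control}

Let $g(x)=\max_{v}\min_{z\in\X}v^\top(x-z)$, where $v$ ranges over the vectors with $\sum_i|v_i|=1$. This is the signed distance to the boundary of $\X$. It is convex and $1$-Lipschitz, and for $\eta\ge0$ we have $g(x)\le-\eta$ exactly when $x+[-\eta,\eta]^p\subset\X$. For $u\in\cU$, define the convex functionals
\[
G_{\hA}(u)=\max\Big\{\max_{0\le t\le T}g(x^u_{\hA}(t)),\ |x^u_{\hA}(T)|-r_f\Big\},\qquad J_{\hA}(u)=\mathcal J(x^u_{\hA},u).
\]
The subscript is dropped when $\hA=A$. A designer who knew $\theta$ and ignored the perturbations would solve
\[
J^*=\min\{J(u):u\in\cU,\ G(u)\le0\}.
\]
Our last hypothesis is that this problem is feasible with a given margin $\eps>0$.

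\begin{assumption}\label{as:margin}
There is an unknown input $u_\eps\in\cU$ with $G(u_\eps)\le-\eps$.
\end{assumption}

Note that this forces $\eps\le r_f$. Fix $\bar J\ge1$, depending only on the structural constants, such that $J\le\bar J$ on $\cU$ for every plant satisfying Assumption \ref{as:size}. During learning, the constraints are handled by an exact penalty, as in soft-constrained MPC \cite{Kerrigan}:
\begin{equation}\label{eq:P}
P_{\hA}(u)=\kappa J_{\hA}(u)+\max\{G_{\hA}(u)+\beta,0\},\qquad\kappa=\frac\eps{4\bar J},\qquad\beta=(2+c_1)(\sigma+\cE^a).
\end{equation}
The algorithm has three modes.
\begin{enumerate}
\item \emph{Learning, on $[0,t_N)$.} Apply \eqref{eq:probe}, starting with $v_0=0$. For $1\le k\le N$, at time $t_{k-1}$ minimize $P_{\hA_{k-1}}$ over $\cU(t_{k-1})$. Let $v_k$ be the \emph{mean value} of the minimizer on $[t_{k-1},t_{k-1}+2^{-k}T]$.

\item \emph{Interval MPC, on $[t_N,T)$.} At each time $\tau_i=t_N+i\tau<T$, start \eqref{eq:predictor} from $[y(\tau_i)-\sigma\mathbf 1,y(\tau_i)+\sigma\mathbf 1]$. For $i\ge1$, intersect this interval with the one predicted for $\tau_i$ at the previous step. With $\xi=(\ux+\ox)/2$, solve
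\begin{equation}\label{eq:ocp}
\begin{gathered}
\min_{u\in\cU(\tau_i)}\ \xi^\top(T)W_1\xi(T)+\int_{\tau_i}^T\big(\xi^\top W_2\xi+u^\top W_3u\big)\,dt\\
\text{subject to}\quad[\ux(t),\ox(t)]\subset\X\ \text{ on }[\tau_i,T],\qquad[\ux(T),\ox(T)]\subset\X_f .
\end{gathered}
\end{equation}
Apply the solution until $\min\{\tau_{i+1},T\}$.

\item \emph{Terminal mode, on $[T,\infty)$.} Apply \eqref{eq:terminal}.
\end{enumerate}
All these problems are convex, and none of them enumerates the vertices of a parameter set. As in \cite{LEM}, they are posed in continuous time and their solution time is neglected.

The averaging in the first mode is what produces the optimal exponent. The next lemma implies that a plan computed with a model error $\eta$, averaged over a window of length $\sqrt\eta$ and applied for a shorter time $h$, causes a loss of order $h\sqrt\eta$ only. Its proof is a time rescaling of the kind used to establish semiconcavity and semiconvexity of value functions \cite{Cannarsa}.

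\begin{lemma}\label{lem:average}
Let Assumption \ref{as:size} hold and $\eps\le r_f$. Let $0<h<\ell$, $0\le s\le T-\ell$ and $\alpha=h/\ell$. Suppose that $u_1,u_2\in\cU$ agree on $[0,s)$, and put $v=\ell^{-1}\int_s^{s+\ell}u_2\,dt$. Then there is $u_3\in\cU$, equal to $u_1$ on $[0,s)$ and to $v$ on $[s,s+h)$, such that
\[
P(u_3)\le(1-\alpha)P(u_1)+\alpha P(u_2)+Ch\ell .
\]
\end{lemma}

\begin{proof}
Write $x_j=x^{u_j}$ and $t'=s+(t-s-h)/(1-\alpha)$. Define $u_3$ and a continuous path $\xi$ by
\[
\begin{array}{lll}
t\in[0,s):&u_3=u_1(t),&\xi=x_1(t),\\[2pt]
t\in[s,s+h):&u_3=v,&\xi=x_1(s)+\frac{t-s}\ell\big(x_2(s+\ell)-x_1(s)\big),\\[2pt]
t\in[s+h,s+\ell):&u_3=u_1(t'),&\xi=(1-\alpha)x_1(t')+\alpha x_2(s+\ell),\\[2pt]
t\in[s+\ell,T]:&u_3=(1-\alpha)u_1(t)+\alpha u_2(t),\quad&\xi=(1-\alpha)x_1(t)+\alpha x_2(t).
\end{array}
\]
On $[s,s+\ell]$ the paths $x_1$, $x_2$ and $\xi$ stay within $C\ell$ of $x_1(s)=x_2(s)$.

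The defect $\dot\xi-A\xi-Bu_3$ vanishes on the first and last intervals. On the second it equals $A(\ell^{-1}\int_s^{s+\ell}x_2\,dt-\xi)$, whose norm is at most $C\ell$. On the third it equals $\alpha A(x_1(t')-x_2(s+\ell))$, whose norm is at most $C\alpha\ell=Ch$. The integral of its norm is thus at most $Ch\ell$, and $|x_3-\xi|\le Ch\ell$ on $[0,T]$.

Each $\xi(t)$ has the form $(1-\alpha)z_1+\alpha z_2$, with $z_j$ in the convex hull of the trajectory $x_j$. Moreover $\xi(T)=(1-\alpha)x_1(T)+\alpha x_2(T)$. By convexity and the Lipschitz property,
\[
G(u_3)\le(1-\alpha)G(u_1)+\alpha G(u_2)+Ch\ell .
\]

Let $Q_j$ be the integral cost of $(x_j,u_j)$ on $[s,s+\ell]$. On the second interval, the cost of $(\xi,u_3)$ is at most $\alpha Q_2+Ch\ell$, where Jensen's inequality is used for the input term. On the third interval it is at most $(1-\alpha)Q_1+Ch\ell$, because $dt=(1-\alpha)\,dt'$ and $|\xi(t)-x_1(t')|\le Ch$. Convexity applies to the other two intervals and to the terminal cost. Hence $J(u_3)\le(1-\alpha)J(u_1)+\alpha J(u_2)+Ch\ell$. Substituting both estimates in \eqref{eq:P} completes the proof.
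\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Fix the structural constants, including $a\in(0,1)$. There are $\delta_0>0$ and $C>0$, depending only on them, such that the following holds in every dimension $p$. Let Assumptions \ref{as:size}--\ref{as:margin} be satisfied with $\delta\le\delta_0$ and
\begin{equation}\label{eq:margin}
\eps\ \ge\ 2\beta=2(2+c_1)\big(\sigma+\cE(\delta)^a\big).
\end{equation}
Then the plant \eqref{eq:plant} under the above algorithm has these properties:
\begin{enumerate}
\item \emph{Exponential ISS.} From time $T$ on, the estimate \eqref{eq:iss} holds.
\item \emph{Initial and recursive feasibility.} Every optimization problem of the algorithm has a solution, and $x(T)\in\X_f$.
\item \emph{Constraint satisfaction.} The constraints \eqref{eq:constraints} hold for all $t\ge0$, including the learning mode.
\item \emph{Near-optimality.} The realized cost satisfies $\mathcal J(x,u)\le J^*+C\big(\sigma+\cE(\delta)^a\big)/\eps$.
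\end{enumerate}
\end{theorem}

\begin{proof}
The problems of the first mode and \eqref{eq:gain} have nonempty feasible sets, so they are solvable. We first bound what is lost during learning. For $-1\le k\le N$, let
\[
V_k=\min\{P(u):u\in\cU(t_k)\}.
\]
This is the best value still attainable for the true plant at time $t_k$. We have $|P(u)-P(u')|\le C\int_0^T|u-u'|\,dt$ on $\cU$. Since $t_0=\mu T$, it follows that $V_0\le V_{-1}+C\mu$.

Let $1\le k\le N$. Let $u_1$ attain $V_{k-1}$, and let $u_2$ be the minimizer computed at time $t_{k-1}$. By \eqref{eq:pred}, $|P_{\hA_{k-1}}-P|\le C4^{-k}$ on $\cU$, so $P(u_2)\le V_{k-1}+C4^{-k}$. We use Lemma \ref{lem:average} with $s=h=t_{k-1}$ and $\ell=2^{-k}T$. Then $s+h=t_k$, $s+\ell\le T$, and
\[
\alpha=4^k\mu/2\le1/2,\qquad h\ell=T^2\mu/2 .
\]
The lemma gives $u_3\in\cU(t_{k-1})$, equal to $v_k$ on stage $k$, with
\[
P(u_3)\le V_{k-1}+C\alpha4^{-k}+Ch\ell\le V_{k-1}+C\mu .
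\]
On stage $k$ the applied input \eqref{eq:probe} differs from $v_k$ by at most $2L\mu$. Substituting it into $u_3$ gives an element of $\cU(t_k)$, and hence $V_k\le V_{k-1}+C\mu$. By \eqref{eq:asym}, for small $\delta$,
\begin{equation}\label{eq:loss}
V_N\le V_{-1}+C(N+1)\mu\le V_{-1}+\cE^a .
\end{equation}

Next we separate the two terms of the penalty. Let $J_\beta=\min\{J(u):u\in\cU,\ G(u)\le-\beta\}$, so that $V_{-1}\le\kappa J_\beta$. Mixing a minimizer for $J^*$ with $u_\eps$, with weight $\beta/\eps$ on $u_\eps$, shows that $J_\beta\le J^*+\bar J\beta/\eps$.

Let $u^\sharp$ attain $V_N$, and put $\pi=\max\{G(u^\sharp)+\beta,0\}$. By \eqref{eq:margin}, $G(u_\eps)+\beta\le-\eps/2$. Mixing $u^\sharp$ with $u_\eps$, with weight $\pi/(\pi+\eps/2)\le2\pi/\eps$ on $u_\eps$, therefore gives an input with $G\le-\beta$. Hence $\kappa J_\beta\le\kappa J(u^\sharp)+\pi/2$. On the other hand, \eqref{eq:loss} gives $\kappa J(u^\sharp)+\pi\le\kappa J_\beta+\cE^a$. Together these imply $\pi\le2\cE^a$ and $J(u^\sharp)\le J_\beta+\cE^a/\kappa$. Since $\mu\le\cE^a$, we obtain
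\begin{equation}\label{eq:sharp}
G(u^\sharp)\le2\cE^a-\beta\le-c_1(\sigma+\mu),\qquad J(u^\sharp)\le J^*+C\beta/\eps .
\end{equation}

\emph{1)} This is Theorem \ref{thm:iss}, whose conclusion does not depend on the input applied on $[t_N,T)$.

\emph{2)} By \eqref{eq:sharp} and claim 3 of Proposition \ref{prop:predictor}, the input $u^\sharp$ is feasible in \eqref{eq:ocp} at $\tau_0=t_N$. Suppose that $u^{(i)}$ solves \eqref{eq:ocp} at $\tau_i$ and that $\tau_{i+1}<T$. The initial interval at $\tau_{i+1}$ contains $x(\tau_{i+1})$ by claim 1. It has sides at most $2\sigma$ and lies in the previously predicted interval. By claim 2, $u^{(i)}$ is feasible at $\tau_{i+1}$. Induction gives feasibility at all steps. The terminal constraint of the last problem and claim 1 give $x(T)\in\X_f$.

\emph{3)} On $[0,T)$ the input lies in $\U$ by construction. On $[0,t_N)$ it coincides with $u^\sharp$, so \eqref{eq:nominal} and \eqref{eq:sharp} give $g(x(t))\le G(u^\sharp)+c_0\sigma\le0$. On $[t_N,T]$ the state lies in the predicted intervals, which lie in $\X$. Finally, $\sigma\le\beta\le\eps/2\le r_f/2$. So for $t\ge T$, \eqref{eq:iss} gives
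\[
\max\{|x(t)|,|u(t)|\}\le c_f(r_f+2\sigma)\le r ,
\]
and Assumption \ref{as:size} yields \eqref{eq:constraints}.

\emph{4)} Put $u^{(-1)}=u^\sharp$. All inputs in $\cU(\tau_i)$ incur the same part of $J$ on $[0,\tau_i)$. By claim 3, the objective of \eqref{eq:ocp} is within $C(\sigma+\mu)$ of the remaining part of $J$. Since $u^{(i-1)}$ is feasible at $\tau_i$, we get $J(u^{(i)})\le J(u^{(i-1)})+C(\sigma+\mu)$. There are at most $\lceil T/\tau\rceil$ steps, and the last solution is the input $u$ applied on $[0,T)$. By \eqref{eq:nominal}, $\mathcal J(x,u)\le J(u)+C\sigma$. The bound now follows from \eqref{eq:sharp} and $\eps\le1$.
\end{proof}

When $\sigma=\delta$, we have $\sigma=o(\cE)$, and the constant in \eqref{eq:margin} can be absorbed by running the algorithm with a slightly larger exponent. Thus for every $a<1$ the margin $\eps=\cE(\delta)^a$ suffices for small $\delta$. For a fixed margin, the excess cost is $O(\cE(\delta)^a)$.

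\section{Worst-Case Example}\label{sec:example}

We now show that no exponent $a>1$ is possible in Theorem \ref{thm:main}. The obstruction already occurs for stable Metzler plants with one input and one parameter, and it persists if $\dot x$ is measured as in \cite{LEM}. By a causal controller we mean any rule that determines $u(t)\in\U$ from the measurements up to time $t$ and for which the closed loop has a unique solution. The rule may depend on all problem data except $\theta$ and the noise. The proof is a two-point indistinguishability argument, and \cite{Saligrama} uses the same principle in a stochastic setting.

\begin{theorem}\label{thm:lower}
Fix $q=1$, $L\ge2$, $M\ge1$, $\lambda\le1/2$, $r\le1/16$ and $T\ge2+2\ln(2/r_f)$. For every small $\delta$ there are a dimension $p$, an affine family of Metzler Hurwitz matrices $A(\theta)$ with $\theta\in\{-1,1\}$, a matrix $B$, polytopes $\X$ and $\U$, an initial state $x(0)=x_0$ and a number
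\[
\eps=\cE(\delta)^{1+o(1)}
\]
with the following properties. Assumptions \ref{as:size}, \ref{as:stab} and \ref{as:margin} hold for both values of $\theta$. Nevertheless, every causal controller gives $x(1)\notin\X$ for some $\theta$ and some noise with $|\nu|\le\delta$ and $\omega=0$. This remains true if $\dot x$ is also measured with an error of at most $\delta$.
\end{theorem}

\begin{proof}
\emph{The plant.} For a large integer $n$, let $p=n+4$ and $\U=[-1,1]$, and consider
\begin{gather*}
\dot\chi_1=-\chi_1+u,\qquad\dot\chi_2=-\chi_2+\tfrac12\chi_1,\qquad\dot z_0=-z_0,\\
\dot z_j=-z_j+\tfrac12z_{j-1}\quad(1\le j<n),\qquad\dot z_\pm=-z_\pm+\tfrac{1\mp\theta}4z_{n-1}.
\end{gather*}
Initially $z_0=1$ and all other coordinates vanish. The matrix $A(\theta)+I$ is nonnegative with norm $1/2$. Thus $\|A(\theta)\|\le3/2$ and $\|e^{A(\theta)t}\|\le e^{-t/2}$, and Assumption \ref{as:stab} holds with $K=0$. Every trajectory with $|u|\le1$ satisfies $|x|\le1$.

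Let $\vs=\pm1$ denote a sign. We have $z_0=e^{-t}$ and $2z_1=te^{-t}$. For $\theta=\vs$,
\begin{equation}\label{eq:hidden}
z_\vs\equiv0,\qquad z_{-\vs}(t)=\frac{(t/2)^ne^{-t}}{n!}.
\end{equation}

\emph{The constraints.} Let $h\in(0,1/4]$, to be chosen below. The constants in this proof are absolute. Define the outputs
\[
\Lambda_\vs(t;u)=(1-\vs h)\chi_1(t)-2\chi_2(t)=\int_0^te^{s-t}(1-t+s-\vs h)u(s)\,ds .
\]
Let $u_\vs$ equal $\vs$ on $[0,h)$, $-1$ on $[h,2]$ and $0$ afterwards. The function $\Lambda_\vs(\cdot;u_\vs)$ is bounded by $C$ on $[0,\infty)$, and so are its first two derivatives on $[1/2,3/2]$. Put $k_\vs=e\,\partial_t\Lambda_\vs(1;u_\vs)$ and
\[
\psi_\vs(t)=te^{-t}+\gamma\big(\Lambda_\vs(t;u_\vs)+k_\vs e^{-t}\big),\qquad\rho(t)=\min\{|t-1|,1\}.
\]
The expression in parentheses has zero derivative at $t=1$. It therefore differs from its value at $t=1$ by at most $C\rho(t)^2$. Also $e^{-1}-te^{-t}\ge\rho(t)^2/C$. Hence, for a sufficiently small absolute $\gamma>0$ and some $c_3>0$,
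\begin{equation}\label{eq:peak}
\psi_\vs(1)\ge\tfrac14,\qquad\psi_\vs(t)\le\psi_\vs(1)-c_3\rho(t)^2\qquad\forall t\ge0 .
\end{equation}
We take $\gamma$ so small that, in addition, the linear functionals
\[
\varphi_\vs(x)=2z_1+\gamma\big((1-\vs h)\chi_1-2\chi_2+k_\vs z_0\big)-z_\vs
\]
satisfy $|\varphi_\vs(x)|\le4|x|$. Set
\[
\eps=\gamma h^2/50,\qquad\X=\{x:\ |x|\le2,\ \ \varphi_\vs(x)\le\psi_\vs(1)+4\eps\ \text{ for }\vs=\pm1\}.
\]
This polytope contains $[-1/16,1/16]^p$.

\emph{Feasibility when $\theta$ is known.} Let $\theta=\vs$ and $u=u_\vs$. Then $\varphi_\vs(x(t))=\psi_\vs(t)\le\psi_\vs(1)$. The two inputs $u_{\pm1}$ differ only on $[0,h)$, so
\[
|\Lambda_{-\vs}(t;u_\vs)-\Lambda_{-\vs}(t;u_{-\vs})|\le2\int_0^{\min\{t,h\}}e^{s-t}\big(|t-1|+2h\big)\,ds\le Ch\big(\rho(t)+h\big).
\]
With \eqref{eq:peak} and Young's inequality, this gives a constant $c_4>0$ such that
\[
\varphi_{-\vs}(x(t))-\psi_{-\vs}(1)\le-\tfrac12c_3\rho(t)^2+c_4h^2-z_{-\vs}(t).
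\]
We now choose
\[
h^2=\frac{4^{-n}}{e^2c_4\,n!}.
\]
For $|t-1|\le1/2$, \eqref{eq:hidden} gives $z_{-\vs}(t)\ge c_4h^2$. For other $t$, we have $\frac12c_3\rho(t)^2\ge c_3/8\ge c_4h^2$ when $n$ is large. So $\varphi_{-\vs}(x(t))\le\psi_{-\vs}(1)$ for all $t$. It follows that $x(t)+[-\eps,\eps]^p\subset\X$ for all $t\ge0$. Moreover, $|x(T)|\le e^{-(T-2)/2}\le r_f/2\le r_f-\eps$ for large $n$. Assumptions \ref{as:size} and \ref{as:margin} are thus satisfied.

\emph{Failure when $\theta$ is unknown.} On $[0,h]$, both $z_{-\vs}$ and $|\dot z_{-\vs}|$ are at most $\delta_n:=h^{n-1}$. If $\delta\ge\delta_n$, the noise can cancel this coordinate and its derivative in the measurements on $[0,h]$. Let the noise be zero otherwise, and note that $\nu(0)=0$. The equations of the remaining coordinates do not involve $\theta$. A causal controller therefore applies the same input on $[0,h]$ for both parameter values.

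For $\theta=\vs$ and the resulting input $u$,
\[
\varphi_\vs(x(1))-\psi_\vs(1)=\gamma\int_0^1e^{s-1}(s-\vs h)\big(u(s)-u_\vs(s)\big)\,ds .
\]
The integrand is nonnegative, because $u_\vs(s)=-\operatorname{sign}(s-\vs h)$ almost everywhere on $[0,1]$. On $[0,h/2]$ we have $|s-\vs h|\ge h/2$ and $|u-u_{1}|+|u-u_{-1}|=2$. The right-hand sides for $\vs=\pm1$ therefore sum to at least $\gamma h^2/(2e)$. One of them is at least $\gamma h^2/(4e)>4\eps$, and for that parameter $x(1)\notin\X$.

\emph{Size of the margin.} By Stirling's formula, as $n\to\infty$,
\[
\ln(1/\eps)=(1+o(1))\,n\ln n,\qquad\ln(1/\delta_n)=\big(\tfrac12+o(1)\big)\,n^2\ln n .
\]
Given a small $\delta$, choose $n$ with $\delta_n\le\delta<\delta_{n-1}$. Then $\ln(1/\delta)=(\frac12+o(1))n^2\ln n$ and $\ln\ln(1/\delta)=(2+o(1))\ln n$. Hence $\ln(1/\cE(\delta))=(1+o(1))\,n\ln n$, which means that $\eps=\cE(\delta)^{1+o(1)}$.
\end{proof}

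\section*{Conclusion}

For small perturbations and convex constraints, an interval MPC can be made safe, recursively feasible and exponentially ISS in its terminal mode under hypotheses on the true plant alone. With the horizon, the number of inputs and the norm and stabilizability bounds fixed, the margin $\cE(\delta)^{1-o(1)}$ suffices in every state dimension, and the exponent cannot be improved in general. The result is asymptotic in the noise level. Explicit thresholds of practical size and the effect of computation delays remain to be studied.

\end{document}
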